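# False limits of the self-adaptive inertial Tseng method for pseudomonotone variational inequalities and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Uzor, Alakoya and Mewomo proved that an inertial Tseng method with viscosity converges strongly to a common solution of a pseudomonotone variational inequality and a demicontractive fixed point problem. We study how far this convergence can be made uniform. A false limit is a point near which the iterates can be held for an arbitrarily long time. We characterise the finite sequences of false limits in a Euclidean space enlarged by three auxiliary coordinates, for all admissible parameters with relaxation bounded away from the ends of its range. For monotone and nonexpansive data, false limits ascend a chain. For a pseudomonotone operator alone, they lie on one chain but can occur in any order. When a firmly nonexpansive mapping is added, the only restriction is one inequality relating each false limit to the true limit. We also show that, already for minimum-norm selection in the plane, no such choice of parameters gives a rate of metastability that is uniform over 1-Lipschitz pseudomonotone operators, and that convergence fails for quasimonotone operators.

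**Keywords:** Tseng's extragradient method, pseudomonotone operator, viscosity method, common solution, metastability, counterexample

**MSC 2020:** 47J25, 47H05, 65K15, 34A60

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A,U:H\to H$. The variational inequality problem (VIP) asks for $p\in C$ with
$$\langle Ap,x-p\rangle\ge0\quad\forall x\in C.\tag{1}$$
Write $VI(C,A)$ for its solution set and $F(U)$ for the fixed point set of $U$. This paper concerns the approximation of points of $\Omega=VI(C,A)\cap F(U)$.

**Definition 1.1.** The operator $A$ is

1. *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y$;
2. *pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$;
3. *quasimonotone* if $\langle Ax,y-x\rangle>0$ implies $\langle Ay,y-x\rangle\ge0$.

The mapping $U$ is *$\tau$-demicontractive* if $\langle x-Ux,x-p\rangle\ge\frac{1-\tau}2\|x-Ux\|^2$ for all $x\in H$ and $p\in F(U)$.

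Korpelevich's extragradient method [1] solves the monotone Lipschitz VIP with two projections per step. Tseng's method [2] needs one:
$$y_n=P_C(x_n-\psi Ax_n),\qquad x_{n+1}=y_n-\psi(Ay_n-Ax_n).\tag{2}$$
Strong convergence is usually obtained by adding a viscosity step [3,4]. Thong and Hieu [5] did this for monotone $A$ and demicontractive $U$, and Cai et al. [6] for pseudomonotone $A$ and nonexpansive $U$. Uzor, Alakoya and Mewomo [7] treated both larger classes at once. Their method, Algorithm 3.1 below, uses a strongly positive operator $D$ and a contraction $f$. It converges to the point $p\in\Omega$ selected by
$$\langle Gp,v-p\rangle\ge0\quad\forall v\in\Omega,\qquad G:=D-\gamma f.\tag{3}$$

Computable rates of convergence are unavailable even for nonexpansive mappings [8]. The standard substitute is a *rate of metastability*. Given $\epsilon>0$ and $\Gamma:\mathbb N\to\mathbb N$, this is a bound on the first $n$ such that
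$$\|x_i-x_j\|\le\epsilon\quad\forall i,j\in[n,\Gamma(n)].\tag{4}$$
Kohlenbach [9] obtained such rates for the Browder and Halpern iterations. Körnlein [10] and Kohlenbach and Pinto [11] obtained them for hybrid steepest descent and viscosity methods. These rates are uniform over nonexpansive mappings. Stronger forms of uniformity, which bound the number of fluctuations, are discussed in [12,13].

It is natural to ask how much uniformity survives in the setting of [7]. We answer this by describing the points at which the iterates can appear to have converged. Write
$$w\preceq w'\quad\text{if}\quad\langle Gw,w'-w\rangle\ge0.\tag{5}$$
This relation need not be transitive. Call $(v_1,\dots,v_J)$ a *chain* if $v_i\preceq v_j$ whenever $i<j$. In the finite-dimensional setting of Section 3, which includes three auxiliary coordinates, we prove:

(i) For monotone $A$ and nonexpansive $U$, the possible sequences of false limits, followed by the true limit, are exactly the chains.

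(ii) For pseudomonotone $A$ and $U=I$, they are exactly the sequences that take their values in one chain and end at its top.

(iii) For pseudomonotone $A$ and firmly nonexpansive $U$, every sequence of points $w\preceq p$ occurs. Demicontractive mappings give no further sequences.

Thus a pseudomonotone operator and a nonexpansive mapping each confine the false limits to a chain, but their combination does not. A separate planar example shows that the uniform rates of [9–11] have no analogue for Algorithm 3.1 with pseudomonotone operators.

Section 2 collects the tools, and Section 3 gives the algorithm and defines false limits. Section 4 proves the characterisation, Section 5 contains the planar example, and Section 6 concludes.

## 2 Preliminaries

From now on $H$ is finite dimensional. If $K$ is nonempty, closed and convex, then $I-P_K$ is monotone and nonexpansive, and for $v\in K$,
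$$\langle x-P_Kx,x-v\rangle\ge d(x,K)^2,\qquad \|P_Kx-v\|^2\le\|x-v\|^2-d(x,K)^2.\tag{6}$$
A convex combination of projections is firmly nonexpansive. A continuous strongly monotone operator on $H$ has exactly one zero.

**Lemma 2.1.** *If $K$ is nonempty, compact and convex and $A$ is continuous and pseudomonotone, then some $v\in K$ satisfies $\langle Ay,y-v\rangle\ge0$ for all $y\in K$.*

*Proof.* By the Hartman–Stampacchia theorem [14], $VI(K,A)\ne\emptyset$. Apply pseudomonotonicity to any of its points. □

**Definition 2.2.** Let $V^0,V^1$ be Lipschitz vector fields on a Euclidean space. A *rule* is a pair $(Z,Z')$ of closed sets with $Z\supset Z'$. A *solution* is a locally Lipschitz curve on $[0,\infty)$ with
$$\dot X=uV^1(X)+(1-u)V^0(X)\quad\text{a.e.},$$
where $u(t)\in[0,1]$ is measurable, $u=1$ when $X\notin Z$, and $u=0$ when $X\in\operatorname{int}Z'$. A *$\theta$-orbit* is a finite sequence with
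$$X_{n+1}=X_n+h_n\big(u_nV^1(X_n)+(1-u_n)V^0(X_n)+e_n\big),\tag{7}$$
where $0<h_n\le\theta$, $\|e_n\|\le\theta$, $u_n\in[0,1]$, and

- $u_n\ge1-\theta$ if $d(X_n,Z)\ge\theta$;
- $u_n\le\theta$ if the $\theta$-ball about $X_n$ lies in $Z'$.

The *age* of a point of the orbit is the sum of the preceding $h_n$.

The next lemma is a standard approximation argument for differential inclusions (compare [15,16]).

**Lemma 2.3.** *Fix the fields, a rule and a compact set $\Sigma$.*

*(i) For all $T,\epsilon>0$ there is $\theta>0$ such that every $\theta$-orbit starting in $\Sigma$ stays, up to age $T$, within $\epsilon$ of a solution starting in $\Sigma$.*

*(ii) Suppose that $\Sigma$ contains a neighbourhood of $Y$ and that the solutions starting in $\Sigma$ converge uniformly to $Y$. For every $\epsilon>0$ there are $\theta,T>0$ such that every $\theta$-orbit starting in $\Sigma$ is within $\epsilon$ of $Y$ at all ages at least $T$.*

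*Proof.* (i) Suppose there are counterexamples with $\theta\to0$. Continue each indefinitely with $h_n=\theta$, $e_n=0$, and $u_n=0$ on $Z'$, $u_n=1$ elsewhere. By Gronwall's inequality and the Arzelà–Ascoli theorem, a subsequence of the linear interpolants converges locally uniformly. We may also assume that the step functions formed by the $u_n$ converge weak*. The limit satisfies the differential equation. It obeys the rule because the complement of $Z$ and the interior of $Z'$ are open. This is a contradiction.

(ii) We may assume that $\Sigma$ contains the $\epsilon$-ball about $Y$. Choose $T\ge1$ so that the solutions are within $\epsilon/2$ of $Y$ from time $T$ on. By (i), for small $\theta$ the points of age in $[T,3T]$ lie in the $\epsilon$-ball. Restart at a point of age in $[T,2T]$ and repeat. □

## 3 The algorithm and its false limits

An *instance* is a triple $(C,A,U)$ satisfying Condition A. The data in Condition B are arbitrary but fixed.

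**Condition A**

(A1) $C$ is nonempty, closed and convex, and $\Omega\ne\emptyset$.

(A2) $A$ is pseudomonotone and 1-Lipschitz on $H$.

(A3) $U$ is $\tau$-demicontractive and $I-U$ is demiclosed at zero.

**Condition B**

(B1) $D$ is linear and self-adjoint with $D\ge\bar\gamma I$, $f$ is a $\rho$-contraction, $\gamma>0$, and $\mu:=\bar\gamma-\gamma\rho>0$.

(B2) $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\varepsilon_n>0$ and $\varepsilon_n/\alpha_n\to0$.

(B3) $\tau\in[0,1)$ and $0<\underline\beta\le\beta_n\le\overline\beta<1-\tau$.

(B4) $\delta,\psi_1>0$, $\phi\in(0,1)$ and $x_0,x_1\in H$.

**Algorithm 3.1** [7].

**Step 1.** Choose $\delta_n\in[0,\delta]$ with $\delta_n\|x_n-x_{n-1}\|\le\varepsilon_n$, and put $r_n=x_n+\delta_n(x_n-x_{n-1})$.

**Step 2.** Put $y_n=P_C(r_n-\psi_nAr_n)$ and $z_n=y_n-\psi_n(Ay_n-Ar_n)$.

**Step 3.** Put $q_n=(1-\beta_n)z_n+\beta_nUz_n$ and $x_{n+1}=\alpha_n\gamma f(r_n)+(I-\alpha_nD)q_n$.

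**Step 4.** Put $\psi_{n+1}=\min\{\psi_n,\phi\|r_n-y_n\|/\|Ar_n-Ay_n\|\}$, or $\psi_{n+1}=\psi_n$ if $Ar_n=Ay_n$.

**Remark 3.2.** A *run* is the sequence produced by any choice of the $\delta_n$. The operator $G$ is Lipschitz and $\mu$-strongly monotone, and every run converges to the point $p$ in (3) by [7, Theorem 4.4]. We impose $\overline\beta<1-\tau$ because formula (40) of [7] uses a positive lower bound for $1-\tau-\beta_n$.

For the characterisation, let $H=H_0\times\mathbb R^3$, where $H_0$ is any Euclidean space, identified with $H_0\times\{0\}$. The maps $D,f$ are arbitrary on $H_0$, subject to (B1), and are extended by
$$D(x,c)=(Dx,\bar\gamma c),\qquad f(x,c)=(f(x),\rho c).$$
Thus $G(x,c)=(Gx,\mu c)$. For $D=\bar\gamma I$ and $f=\rho I$, as in the experiments of [7], this only raises the dimension by three.

**Definition 3.3.** A sequence $(w_1,\dots,w_{N+1})$ in $H_0$ is an *itinerary* for a class of instances if the following holds. For every $\epsilon\in(0,1)$ and every increasing $\Gamma$ with $\Gamma(n)>n$, there are an instance in the class, a run, and integers with
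$$m_1\ge\Gamma(1),\qquad n_k\ge\Gamma(m_k),\qquad m_{k+1}\ge\Gamma(n_k),$$
such that
$$\|x_n-w_k\|\le\epsilon\quad(m_k\le n\le n_k,\ 1\le k\le N),\qquad\|p-w_{N+1}\|\le\epsilon.$$
We call $w_1,\dots,w_N$ its *false limits*.

## 4 Analysis of the false limits

We begin with four lemmas. Only Lemma 4.2 refers to the product structure of $H$. Put
$$\sigma_n=\|r_n-y_n\|+\|z_n-Uz_n\|,\qquad a_n(v)=\langle r_n-z_n,y_n-v\rangle,$$
$$b_n(v)=\beta_n\Big(\langle z_n-Uz_n,z_n-v\rangle-\tfrac{1-\tau}2\|z_n-Uz_n\|^2\Big).$$
Call $n$ *regular* if $\psi_{n+1}\ge\sqrt\phi\,\psi_n$. Since $\psi_n$ is nonincreasing and at least $\min\{\psi_1,\phi\}$, at most $J_0=J_0(\psi_1,\phi)$ indices are irregular. The first lemma records the usual estimates, as in [7], with a comparison point that need not be a solution.

**Lemma 4.1.** *If $x_n,q_n,v$ lie in a fixed bounded set, then*
$$\begin{aligned}\|x_{n+1}-v\|^2-\|x_n-v\|^2\le{}&\|q_n-v\|^2-\|r_n-v\|^2-2\alpha_n\langle Gx_n,x_n-v\rangle\\&+O(\varepsilon_n+\alpha_n^2+\alpha_n\|q_n-r_n\|).\end{aligned}\tag{8}$$
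*There is $c_0>0$, depending only on Condition B, such that for regular $n$ and all $v$,*
$$\|z_n-v\|^2\le\|r_n-v\|^2-(1-\phi)\|r_n-y_n\|^2-2a_n(v),\tag{9}$$
$$\|q_n-v\|^2\le\|r_n-v\|^2-c_0\sigma_n^2-2a_n(v)-2b_n(v).\tag{10}$$
*Moreover,*
$$a_n(v)\ge\psi_n\langle Ay_n,y_n-v\rangle\quad(v\in C).\tag{11}$$
*In particular, $a_n(p)\ge0$ and $b_n(p)\ge0$.*

*Proof.* We have $\|r_n-x_n\|\le\varepsilon_n$ and
$$x_{n+1}=q_n-\alpha_n\big(Gr_n+D(q_n-r_n)\big).\tag{12}$$
Expanding the square gives (8). For regular $n$, Step 4 gives $\|z_n-y_n\|^2\le\phi\|r_n-y_n\|^2$. Hence (9) and (10) follow from the identities
$$\|z_n-v\|^2=\|r_n-v\|^2-\|r_n-y_n\|^2+\|z_n-y_n\|^2-2a_n(v),$$
$$\|q_n-v\|^2=\|z_n-v\|^2-\beta_n(1-\tau-\beta_n)\|z_n-Uz_n\|^2-2b_n(v).$$
Finally, $r_n-z_n-\psi_nAy_n=r_n-\psi_nAr_n-y_n$ is normal to $C$ at $y_n$, which gives (11). □

**Lemma 4.2.** *Let $(w_1,\dots,w_{N+1})$ be an itinerary for a class. For each $\epsilon\in(0,1)$ there are a run as in Definition 3.3 and intervals $I_k\subset[m_k,n_k)$ of regular indices with the following properties, where $n_0=1$ and the implied constants do not depend on $\epsilon$.*

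*(i) $S_k:=\sum_{n\in I_k}\alpha_n\in[1,2]$. For $n\in I_k$, we have $\alpha_n\le\epsilon/n_{k-1}^2$ and $\|y_n-w_k\|=O(\sqrt\epsilon)$.*

*(ii) Uniformly for $v$ in bounded sets,*
$$\sum_{n\in I_k}\big(c_0\sigma_n^2+2a_n(v)+2b_n(v)\big)\le2S_k\langle Gw_k,v-w_k\rangle+O(\epsilon).\tag{13}$$

*Proof.* Choose $\Gamma$ so that $\sum_{n\le j<\Gamma(n)}\alpha_j\ge2J_0+1$, and so that $\alpha_j\le\epsilon/n^2$ and $\varepsilon_j\le\epsilon\alpha_j$ for $j\ge\Gamma(n)$. Deleting the irregular indices from $[m_k,n_k)$ leaves at most $J_0+1$ intervals, over which the $\alpha_j$ sum to at least $J_0+1$. One of them contains a suitable $I_k$.

For $n\in I_k$, inequality (10) with $v=p$ bounds $q_n$. Since $\|x_{n+1}-x_n\|\le2\epsilon$, identity (12) gives $\|q_n-r_n\|=O(\epsilon)$. Using (10) again gives $\sigma_n^2=O(\epsilon)$, which proves (i). For (ii), insert (10) into (8) and sum over $I_k$. The left side telescopes to $O(\epsilon)$. □

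All our constructions rescale a monotone operator by a small function.

**Lemma 4.3.** *For every $R_0$ there is $R$ with the following property. Let $C=H$, let $U$ be nonexpansive, and let $B$ be monotone and Lipschitz. Suppose that $Bp=0$, $Up=p$ and $\|p\|\le R_0$. For a function $g\ge0$ put*
$$Ax=\frac{g(x)Bx}{\max\{1,\|x\|/R\}}.\tag{14}$$
*If the supremum and Lipschitz constant of $g$ are small enough, depending on $B$, then $A$ is 1-Lipschitz. In every run, $\psi_n=\psi_1$, the points $x_n,r_n,y_n,z_n,q_n$ have norm at most $R$, and*
$$z_n=r_n-\lambda_nBy_n,\qquad\lambda_n:=\psi_1g(y_n).$$
*The operator $A$ is quasimonotone. If $g>0$, it is pseudomonotone and has the same zeros as $B$.*

*Proof.* The map $x\mapsto Bx/\max\{1,\|x\|/R\}$ is bounded and Lipschitz. For small $g$, the Lipschitz constant of $A$ is therefore at most $\min\{1,\phi/\psi_1\}$, so $\psi_n=\psi_1$. Since $\langle Ay,y-p\rangle\ge0$ for all $y$, inequalities (9)–(11) bound $\|z_n-p\|$ and $\|q_n-p\|$ by $\|r_n-p\|$. Also $\|y_n-r_n\|\le\|r_n-p\|$. When $\alpha_n\|D\|\le1$,
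$$\|x_{n+1}-p\|\le(1-\mu\alpha_n)(\|x_n-p\|+\varepsilon_n)+\alpha_n\|Gp\|.$$
For the finitely many other $n$, this holds with $1+\|D\|+\gamma\rho$ in place of $1-\mu\alpha_n$. We obtain a bound $R$ depending only on $R_0$ and Condition B. The last assertions follow from monotonicity of $B$. □

Given $\Gamma$ and $\nu\in(0,1)$, a *$\nu$-schedule* consists of positive weights $\eta_{-1},\dots,\eta_{N+1}$, with $\eta_{-1}\le\nu$, and indices $n_{k-1}<i_k<m_k<n_k$ for $-1\le k\le N$, with $n_{-2}=1$, such that:

(S1) $\alpha_n\le\nu\eta_k$ and $\varepsilon_n\le\nu\alpha_n$ for $n\ge i_k$;

(S2) $\sum_{i_k\le n<m_k}\alpha_n\ge1/\nu$, $m_k\ge\Gamma(n_{k-1})$ and $n_k\ge\Gamma(m_k)$;

(S3) $\eta_{k+1}\le\eta_k/2$, and $\eta_{k+1}\le\nu\alpha_n$ for $n\le n_k$.

A schedule is obtained by choosing $\eta_k,i_k,m_k,n_k,\eta_{k+1}$ in this order. On $[i_k,n_k]$, the weights up to $\eta_k$ dominate the viscosity term and the later weights are negligible.

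**Lemma 4.4.** *In Lemma 4.3 let $U=I$. Fix any Euclidean norm $|\cdot|$ on $H$ for measuring distances and orbits. For nonempty closed sets $Z_{-1}\supset\dots\supset Z_N$ put*
$$g=\sum_{k=-1}^N\eta_k\min\{1,d(\cdot,Z_k)\}+\eta_{N+1}.\tag{15}$$
*Let $o$ be the zero of $G$, and let $\theta\in(0,1)$. For all small $\nu$ there are a $\nu$-schedule and an index $i_*\le i_{-1}$ such that every run satisfies $|x_{i_*}-o|\le\theta$ and is a $\theta$-orbit of $V^1=-B$, $V^0=-G/\mu$, with $h_n\ge\mu\alpha_n$, for*

- *the rule $(H,Z_k)$ on $[i_*,n_k]$;*
- *the rule $(Z_k,Z_k)$ on $[i_k,n_k]$;*
- *the rule $(Z_{k-1},Z_k)$ on $[n_{k-1},n_k]$, if $k\ge0$.*

*One can make $n_N$ arbitrarily large by decreasing only $\eta_{N+1}$. If $\eta_{N+1}$ is replaced by $0$, the conclusions hold for all large $n_N$.*

*Proof.* For large $n$,
$$\|x_{n+1}-o\|\le(1-\mu\alpha_n)(\|x_n-o\|+\varepsilon_n)+O(\eta_{-1}).$$
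Without the last term this recursion tends to zero, uniformly over runs bounded by $R$. Choose $i_*$ large and then $\eta_{-1}$ small, so that $|x_{i_*}-o|\le\theta$. We also arrange that $\alpha_n\le\nu$ and $\varepsilon_n\le\nu\alpha_n$ for $n\ge i_*$, and we complete the schedule.

For $n\ge i_*$ we have $|y_n-x_n|=O(\nu)$ and $\lambda_n=O(\nu)$. By (12),
$$x_{n+1}-x_n=-\lambda_nBx_n-\alpha_nGx_n+O(\nu)(\lambda_n+\alpha_n).$$
This is (7) with $h_n=\lambda_n+\mu\alpha_n$ and $u_n=\lambda_n/h_n$.

If $n\ge i_k$ and $d(x_n,Z_k)\ge\theta$, then $\lambda_n\ge\psi_1\eta_k\theta/2$, so $1-u_n=O(\nu)$ by (S1). If $n\le n_k$ and the $\theta$-ball about $x_n$ lies in $Z_k$, then $y_n\in Z_k$. Hence $\lambda_n\le2\psi_1\eta_{k+1}$, and $u_n=O(\nu)$ by (S3). All the assertions follow. □

**Theorem 4.5.** *Assume Condition B, let $H=H_0\times\mathbb R^3$ be as in Section 3, and let $\mathbf w=(w_1,\dots,w_{N+1})$ lie in $H_0$.*

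*(a) For monotone $A$ and nonexpansive $U$, $\mathbf w$ is an itinerary if and only if it is a chain.*

*(b) For pseudomonotone $A$ and $U=I$, $\mathbf w$ is an itinerary if and only if its distinct points can be listed as a chain ending with $w_{N+1}$.*

*(c) For pseudomonotone $A$ and firmly nonexpansive $U$, and also for the class of all instances, $\mathbf w$ is an itinerary if and only if $w_k\preceq w_{N+1}$ for every $k$.*

*In each case, the realising instances can be chosen with $C=H$ and so that every run has the behaviour in Definition 3.3.*

*Proof.* We prove three claims.

**Claim 1.** *The conditions are necessary.*

Taking $v=p$ in (13) and letting $\epsilon\to0$ gives $w_k\preceq w_{N+1}$ in every class. This settles (c).

For (b), we have $b_n=0$. Let $\emptyset\ne\mathcal J\subset\{1,\dots,N\}$. Apply Lemma 2.1 to the convex hull of the points $y_n$ with $n\in I_k$, $k\in\mathcal J$. This hull lies in $C$, so by (11) the resulting point $v$ satisfies $a_n(v)\ge0$ for all these $n$. Use (13) and let $\epsilon\to0$ along a subsequence. We obtain a convex combination $v=\sum_{k\in\mathcal J}\pi_kw_k$ with $w_k\preceq v$ for all $k\in\mathcal J$. Then
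$$0\le\sum_k\pi_k\langle Gw_k,v-w_k\rangle=-\frac12\sum_{j,k}\pi_j\pi_k\langle Gw_j-Gw_k,w_j-w_k\rangle.$$
By strong monotonicity, every $w_k$ with $\pi_k>0$ equals $v$. So every nonempty set of false limits has a member above all its members. Removing such members successively arranges the false limits other than $w_{N+1}$ into a chain, to which we append $w_{N+1}$.

For (a), let $i<k\le N$. By (13) with $v=p$, some $j\in I_k$ has $\sigma_j^2=O(\alpha_j)$. Thus $\sigma_j=O(\sqrt\epsilon/n_i)$. For $n\in I_i$, monotonicity and two applications of (11) give
$$a_n(y_j)\ge\psi_n\langle Ay_j,y_n-y_j\rangle\ge-\frac{\psi_n}{\psi_j}a_j(y_n)\ge-O(\sigma_j).$$
Nonexpansiveness gives $\|Uy_j-y_j\|\le2\sigma_j$, and hence
$$2b_n(y_j)\ge\beta_n\big(\|z_n-y_j\|^2-\|Uz_n-y_j\|^2\big)\ge-O(\sigma_j).$$
Since $I_i$ has at most $n_i$ elements, (13) yields $\langle Gw_i,y_j-w_i\rangle\ge-O(\sqrt\epsilon)$. Letting $\epsilon\to0$ gives $w_i\preceq w_k$.

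For the remaining claims, fix $\epsilon$ and $\Gamma$, and take $R$ from Lemma 4.3 with $R_0=\|w_{N+1}\|+1$.

**Claim 2.** *The conditions in (a) and (c) are sufficient.*

The mapping $U$ will impose a decreasing family of constraints. In case (c), the operator $A$ will impose an increasing family, and the two will intersect in segments.

Write points as $(X,t)$ with $X\in H_0\times\mathbb R^2$. For $0<\zeta\le\epsilon/(8N+8)$ put
$$W_k=(w_k,\zeta,k\zeta)\quad(k\le N),\qquad W_{N+1}=(w_{N+1},0,0),$$
$$K_k=\operatorname{conv}\{W_k,\dots,W_{N+1}\},\qquad L_k=\operatorname{conv}\{W_1,\dots,W_k,W_{N+1}\}.$$
The functional $(x,c_1,c_2)\mapsto c_2-kc_1$ equals $(j-k)\zeta$ at $W_j$ for $j\le N$, and vanishes at $W_{N+1}$. Hence $K_k\cap L_k=[W_k,W_{N+1}]$.

Let $X\in K_k$ in case (a), and $X\in K_k\cap L_k$ in case (c). The hypothesis gives $\langle GW_k,X-W_k\rangle\ge-O(\zeta^2)$, so
$$\langle GX,X-W_k\rangle\ge\mu\|X-W_k\|^2-O(\zeta^2).$$
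Fix a small $\zeta$. By compactness, there is $\theta\in(0,1)$ such that
$$\langle GX,X-W_k\rangle\ge\theta\tag{16}$$
whenever $\|X-W_k\|\ge\epsilon/4$, $d(X,K_k)\le3\theta$ and, in case (c), $d(X,L_k)\le3\theta$.

Put $B_0=\sum_{j=1}^N\kappa^{-j}(I-P_{L_j})$. For small $\kappa>0$, inequality (6) gives
$$\langle B_0X,X-W_k\rangle\ge\kappa^{-k}\big(\theta^2-O(\kappa)\big)\ge1\quad\text{if }\|X\|\le R,\ d(X,L_k)\ge\theta.\tag{17}$$
Choose Lipschitz functions $\chi_k:\mathbb R\to[0,1]$ that equal $1$ for $|t-k\zeta|\le\zeta/4$ and vanish for $|t-k\zeta|\ge\zeta/2$. Take a $\nu$-schedule with $\nu$ small, and define
$$U=I-\sum_{j=1}^{N+1}\eta_j\big(I-P_{K_j\times[j\zeta,\infty)}\big).$$
In case (a) let $A=0$. In case (c) define $A$ by (14), with $B(X,t)=(B_0X,0)$ and
$$g(X,t)=\eta_0\sum_{k=1}^N\chi_k(t)\min\{1,(d(X,L_k)-\theta)_+\}+\eta_{N+1}.$$
Then $U$ is firmly nonexpansive and $\Omega=F(U)=\{W_{N+1}\}\times[(N+1)\zeta,\infty)$. Thus $p=(W_{N+1},(N+1)\zeta)$ is within $\epsilon$ of $w_{N+1}$, and Lemma 4.3 applies.

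Let $1\le k\le N$ and $i_k\le n\le n_k$. Implied constants below do not depend on $\nu$ or on the schedule. The points $r_n,y_n,z_n,q_n,x_{n+1}$ are within $O(\nu)$ of $x_n$. Estimate (8) holds separately in the $X$-block and the $t$-block. If the components in either block, marked by bars, satisfy
$$\|\bar q_n-v\|^2\le\|\bar r_n-v\|^2-\eta_kE_n+O(\eta_{k+1})\tag{18}$$
with $E_n\ge0$, then (S1) and (S3) give
$$\|\bar x_{n+1}-v\|^2\le\|\bar x_n-v\|^2-\alpha_n\Big[2\langle G\bar x_n,\bar x_n-v\rangle+\frac{E_n}\nu-O(\nu)\Big].\tag{19}$$

Consider first the $t$-block, where $\bar z_n=\bar r_n$. The point $q_n$ is a convex combination of $z_n$ and its projections. By (6), inequality (18) holds with $v=k\zeta$ and $E_n=\underline\beta(k\zeta-\bar r_n)_+^2$. For small $\nu$, the bracket in (19) exceeds a positive constant whenever $|\bar x_n-k\zeta|\ge\zeta/8$. The steps are $O(\nu)$. Hence, once $\sum_{i_k\le j<n}\alpha_j$ exceeds a constant, we have $|\bar x_n-k\zeta|\le\zeta/8+O(\nu)$ until $n_k$.

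From that moment, $\chi_k=1$ at $y_n$ and the other $\chi_j$ vanish there. By (6), (9), (11) and (17), inequality (18) holds in the $X$-block with $v=W_k$ and
$$E_n=\underline\beta\,d(\bar z_n,K_k)^2+2\psi_1\min\{1,(d(\bar y_n,L_k)-\theta)_+\},$$
the second term being omitted in case (a). Suppose that $\|\bar x_n-W_k\|\ge\epsilon/4$. Then either (16) applies or $E_n$ exceeds a positive constant. In both cases the bracket in (19) is at least $\theta$ for small $\nu$. By (S2), $\|\bar x_n-W_k\|\le\epsilon/4+O(\nu)$ throughout $[m_k,n_k]$. The bound on $\zeta$ now gives $\|x_n-w_k\|\le\epsilon$ there.

**Claim 3.** *The condition in (b) is sufficient.*

Absorb one auxiliary coordinate into $H_0$. The other two will control the strength of $A$ relative to the viscosity term.

*Step 1: the required strengths.* Let $(v_1,\dots,v_J)$ be the chain, with $v_J=w_{N+1}$. Now put
$$K_j=\operatorname{conv}\{v_j,\dots,v_J\},\qquad B_0=\sum_{j=1}^J\kappa^{2j-2J-2}(I-P_{K_j}).$$
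By (6), the only zero of $B_0$ is $v_J$. For $\ell>0$ let $x(\ell)$ be the zero of $\ell B_0+G/\mu$. Monotonicity gives $\|x(\ell)-v_J\|\le\|Gv_J\|/\mu$.

Suppose that $1\le\ell\kappa^{2j-2J-1}\le2$, and write $x=x(\ell)$. Pair the equation for $x$ with $x-v_j$. Since $\langle Gv_j,\cdot-v_j\rangle\ge0$ on $K_j$, we get
$$0\ge\kappa^{-1}d(x,K_j)^2-O(\kappa)+\|x-v_j\|^2-\mu^{-1}\|Gv_j\|\,d(x,K_j).$$
Thus $\|x-v_j\|^2=O(\kappa)$. For small $\kappa$ we can therefore choose *distinct* $\ell_1,\dots,\ell_N\in(0,1)$ with $\|x(\ell_k)-w_k\|\le\epsilon/4$. Fix $0<\ell_0<\min_{k\ge1}\ell_k$.

*Step 2: a model system.* Put $d_k=(\ell_0/4)^k$. Choose a Lipschitz function $\Phi:\mathbb R\to[0,1]$, compactly supported in $(0,1)$, with
$$\Phi(\ell_k)=d_k\quad(0\le k\le N),\qquad\int\Phi\le d_N/4.$$
In coordinates $(x,\xi,s)$ define
$$V^1=(-B_0x,\ 1,\ \Phi(\xi)),\qquad V^0=(-Gx/\mu,\ -\xi,\ -s),$$
$$Z_{-1}=\{\xi\ge\ell_0\},\qquad Z_k=\{\xi\ge1\}\cup\bigcup_{j=k}^N\{\xi\ge\ell_j,\ 2d_{j+1}\le s\le d_j\}\quad(0\le k\le N).$$
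Let $Y_k=(x(\ell_k),\ell_k,\ell_kd_k)$, and note that $4d_{k+1}\le\ell_kd_k<d_k$. Finally, put
$$\Delta=\{(\xi,s):\xi\le5/4,\ -1-\xi\le s\le1+2\xi\},\qquad Q=\{\|x\|\le R\}\times\Delta.$$
We need three facts.

**(F1)** *For $k\ge0$ and the rule $(Z_{k-1},Z_k)$, solutions starting in a small ball about $Y_k$ converge uniformly to $Y_k$. For $(Z_{-1},Z_{-1})$, solutions starting in any bounded set converge uniformly to $Y_0$.*

Near $Y_k$, both sets coincide with $\{\xi\ge\ell_k\}$. So $\xi$ reaches $\ell_k$ in a short time and stays there. This forces $u=\ell_k/(1+\ell_k)$, and then
$$(1+\ell_k)\dot s=\ell_kd_k-s,\qquad(1+\ell_k)\dot x=-(\ell_kB_0+G/\mu)x.$$
Both equations converge exponentially. For $Z_{-1}$ the same argument is global.

**(F2)** *For $k\ge1$ and the rule $(Z_{k-1},Z_k)$, solutions starting in $Q\cap\{\frac43d_k\le s\le\frac32d_k\}$ converge uniformly to $Y_k$.*

In the strip $d_k<s<2d_k$, both sets coincide with $\{\xi\ge1\}$. If $\xi<1$, the solution follows $V^1$ to $\xi=1$, and $s$ increases by at most $d_N/4$. If $\xi>1$, it follows $V^0$ to $\xi=1$, and $s$ is multiplied by at least $4/5$. In both cases it remains in the strip.

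It then slides along $\xi=1$, with $u=1/2$ and $\dot s=-s/2$, until $s=d_k$. Near this corner $\dot s=-(1-u)s$. If $s$ remained equal to $d_k$ on an interval, then $u=1$ there and $\xi$ would exceed $1$, contrary to the rule. So the solution enters $\operatorname{int}Z_k$ at once, and $(\xi,s)$ follows the ray $s=d_k\xi$ to $(\ell_k,\ell_kd_k)$. All this takes a bounded time, after which the equations in (F1) apply.

**(F3)** *For $k\ge1$ and the rule $(Z_k,Z_k)$, solutions starting in $Q$ reach $\{s\le\frac54d_k\}$ in a bounded time.*

Indeed, in $\{s>d_k\}$ the set $Z_k$ coincides with $\{\xi\ge1\}$. While it stays in this region, the solution reaches $\xi=1$ within time $2$, and afterwards $\dot s=-s/2$.

Fix $\epsilon'\le\min\{\epsilon/4,d_N\}$, smaller than the radii in (F1). Choose $\theta$ and $T$ so that Lemma 2.3 transfers these facts to $\theta$-orbits. For (F1) and (F2) we use part (ii) with accuracy $\epsilon'$, adjoining the small ball about $Y_k$ to the starting set in (F2). For (F3) we use part (i), with the conclusion that $s\le\frac32d_k$ at some age at most $T$.

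We also take $\theta$ so small that a step obeying the rule $(H,Z_N)$ cannot take $(\xi,s)$ out of $\Delta$. This is possible because both fields point strictly inwards on the two slanted sides, while $u_n\le\theta$ near the side $\xi=5/4$.

*Step 3: realisation.* The field $-V^1$ is not monotone. Compressing the last coordinate lets us repair this with an arbitrarily small change. Put $\zeta=\epsilon/8$, and relate the actual auxiliary coordinates to $(\xi,s)$ by $c=(\zeta\xi,\omega s)$, where $0<\omega\le\zeta$. The image of $\Delta$ lies in the disc $E$ of radius $4\zeta$ about $0$. Define
$$B_1c=\sqrt\omega\,c+(c-P_Ec)-\big(\zeta,\ \omega\Phi(c_1/\zeta)\big),\qquad B(x,c)=(B_0x,B_1c).$$
The last term of $B_1$ has Lipschitz constant $O(\omega)$, so $B_1$ is strongly monotone for small $\omega$. Its zero $c^*$ satisfies $d(c^*,E)\le2\zeta$. Thus $B$ is monotone, and its unique zero $p=(w_{N+1},c^*)$ is within $\epsilon$ of $w_{N+1}$.

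In the coordinates $(x,\xi,s)$, the field $-G/\mu$ is $V^0$, and on $Q$ the field $-B$ is $V^1-\sqrt\omega\,(0,\xi,s)$. Fix $\omega$ with $4\sqrt\omega\le\theta/2$. Apply Lemma 4.4 in these coordinates, with tolerance $\theta/2$ and with $\mu/\nu\ge2T+1$. The resulting $A$ is pseudomonotone. Every run has $(\xi,s)$ within $\theta/2$ of $0$ at index $i_*$. By induction, it stays in $Q$ until $n_N$ and is a $\theta$-orbit of the model system for the rules in Lemma 4.4.

By (F1), the run is within $\epsilon'$ of $Y_0$ at $n_{-1}$, and then also at $n_0$. Suppose it is within $\epsilon'$ of $Y_{k-1}$ at $n_{k-1}$, so that $s\ge3d_k$. By (F3), it satisfies $s\le\frac32d_k$ no later than age $T$ after $i_k$. The steps are $O(\theta)$, so for small $\theta$ the first such point after $n_{k-1}$ lies in the starting set of (F2). From a further age $T$ until $n_k$, the run is within $\epsilon'$ of $Y_k$. By (S2), this covers $[m_k,n_k]$, where consequently
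$$\|x_n-w_k\|\le\epsilon'+\epsilon/4+4\zeta\le\epsilon.$$
This completes the induction and the proof. □

**Corollary 4.6.** *In Theorem 4.5, let $D=\bar\gamma I$ and $f=\rho I$.*

*(a) Every itinerary for monotone $A$ and nonexpansive $U$ satisfies $\sum_k\|w_{k+1}-w_k\|^2\le\|w_{N+1}\|^2$.*

*(b) An itinerary for pseudomonotone $A$ and $U=I$ contains at most $1+\|w_{N+1}\|^2/r^2$ points at mutual distances at least $r$. It can alternate between $0$ and $w_{N+1}$ any finite number of times.*

*(c) For pseudomonotone $A$ and firmly nonexpansive $U$, the sequences of false limits preceding $w_{N+1}$ are exactly the finite sequences in the closed ball of $H_0$ with diameter $[0,w_{N+1}]$.*

*Proof.* Here $w\preceq w'$ means $\|w'\|^2\ge\|w\|^2+\|w'-w\|^2$. Sum this inequality along a chain and apply the theorem. □

**Remark 4.7.**

(i) The chain inequality for the implicit path of a nonexpansive mapping goes back to Halpern [17]. Part (a) of Theorem 4.5 is its counterpart for Algorithm 3.1 and serves as a baseline. We know of no earlier analogue of (b) or (c).

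(ii) Corollary 4.6(b) excludes a uniform bound on fluctuations even if only arbitrarily widely separated fluctuations are counted (compare [13]).

(iii) The constructions allow $\delta_n=0$ and have $C=H$, where (2) coincides with the extragradient step. The behaviour is therefore not caused by inertia or by Tseng's modification.

## 5 A planar example

Long itineraries do not by themselves exclude a rate of metastability, since they may begin late. We now construct oscillations that begin at a fixed time and last as long as desired.

**Theorem 5.1.** *Let $H=C=\mathbb R^2$, $U=I$, $D=\bar\gamma I$ and $f=\rho I$, with the other data in Condition B arbitrary. Put $p=(1,-1)$.*

*(i) There is a function $\Gamma$ with the following property. For every $M$ there is a 1-Lipschitz pseudomonotone $A$ with $\Omega=\{p\}$ such that, in every run, (4) fails with $\epsilon=2/5$ for all $n\le M$.*

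*(ii) There is a 1-Lipschitz quasimonotone $A$, with $\langle Ay,y-p\rangle\ge0$ for all $y$, for which no run converges.*

*Proof.* Let $B(\xi,s)=(-1-s,\xi-1)$. This operator is monotone, and its only zero is $p$. Put $V^1=-B$ and $V^0(X)=-X$. Their trajectories are circles about $p$ and rays towards $0$, respectively. Define
$$Z_1=\{\xi\ge1\}\cup\{\xi\ge\tfrac12,\ s\le\tfrac1{10}\},\qquad Z_{-1}=Z_0=Z_1\cup\{\|X\|\le\tfrac1{40}\}.$$
Let $\Sigma$ be the union of the rectangle $[\frac1{20},\frac1{10}]\times[-\frac1{20},\frac14]$ and the closed disc of radius $\frac1{100}$ about $(1,\frac3{20})$.

**Claim 1.** *For the rule $(Z_0,Z_1)$, every solution starting in $\Sigma$ passes through $(\frac12,\frac1{20})$ and then through $(1,\frac3{20})$ within a fixed time $T$.*

The solution first reaches $\xi=1$ with $s>\frac1{10}$. This is clear from the disc. From the rectangle, it follows a circle of squared radius at least $0.9^2+0.95^2$, which crosses $\xi=\frac12$ with $s>\frac15$.

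It then slides along $\xi=1$, with $\dot s\le-s/2$, to $(1,\frac1{10})$. Near this corner both fields strictly decrease $s-\xi/20$, and $\xi$ cannot exceed $1$. So the solution enters $\operatorname{int}Z_1$ and follows the ray to $(\frac12,\frac1{20})$.

Next it slides along $\xi=\frac12$, with $u=1/(3+2s)$ and
$$\dot s=u\big(\tfrac12-2s(1+s)\big)>0,$$
to $(\frac12,\frac1{10})$. Near this corner both fields strictly increase $s-\xi/3$, and $\xi$ cannot fall below $\frac12$. So it leaves $Z_0$ and follows a circle to $(1,\sqrt{1.46}-1)$. From there it slides through $(1,\frac3{20})$.

**Claim 2.** *For a suitable operator (14)–(15), every run enters $\Sigma$ at an index in $[n_0,m_1]$.*

Apply Lemma 4.4 with $N=1$, taking $\theta$ and then $\nu$ small. The origin is interior to $Z_0$. By Lemma 2.3(ii) for the rule $(H,Z_0)$, we have $\|x_{n_0}\|\le\frac1{100}$. Thus $x_{n_0}$ lies in the triangle
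$$\{\xi\le\tfrac1{20},\ -\tfrac1{20}\le s\le2\xi+\tfrac1{20}\}.$$
Both fields point strictly inwards on the two sides other than $\xi=\frac1{20}$. Hence the run can leave the triangle only by entering the rectangle in $\Sigma$. From $i_1$ on, $u_n\ge1-\theta$ in the triangle, so $\xi$ increases by at least $h_n/2$ per step. The run therefore leaves before $m_1$.

Now apply Claim 1 and Lemma 2.3(i). Within age $T+1$ of a visit to $\Sigma$, the run comes within $\frac1{100}$ of each of the two points in Claim 1, and so returns to $\Sigma$. This repeats until $n_1$. Consequently, every index interval in $[m_1,n_1]$ on which $\mu\sum\alpha_n\ge3(T+1)$ contains two iterates at distance greater than $2/5$.

Choose $\Gamma(n)$ so that $[\max\{n,m_1\},\Gamma(n)]$ satisfies this bound on the sum. By decreasing only $\eta_2>0$, we can make $n_1\ge\max_{n\le M}\Gamma(n)$. This proves (i). Taking $\eta_2=0$ proves (ii). □

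## 6 Conclusion

We characterised the finite sequences of false limits of Algorithm 3.1 for three classes of data, in Euclidean spaces with three auxiliary coordinates. Passing from monotone to pseudomonotone operators keeps the false limits on a chain but loses their order. Adding a firmly nonexpansive fixed point constraint loses the chain as well.

For every choice of parameter sequences in Condition B, the convergence theorem of [7] admits no rate of metastability that is uniform in the operator, even with the Lipschitz bound, the starting points and the solution fixed. Nor does it extend to quasimonotone operators with a Minty solution. These conclusions concern Algorithm 3.1 and do not exclude uniform bounds for other methods.

## References

[1] G. M. Korpelevich, *The extragradient method for finding saddle points and other problems*, Ekonom. Mat. Metody **12** (1976), 747–756.

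[2] P. Tseng, *A modified forward-backward splitting method for maximal monotone mappings*, SIAM J. Control Optim. **38** (2000), 431–446.

[3] A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl. **241** (2000), 46–55.

[4] G. Marino and H. K. Xu, *A general iterative method for nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl. **318** (2006), 43–52.

[5] D. V. Thong and D. V. Hieu, *Some extragradient-viscosity algorithms for solving variational inequality problems and fixed point problems*, Numer. Algorithms **82** (2019), 761–789.

[6] G. Cai, Q. L. Dong, and Y. Peng, *Strong convergence theorems for inertial Tseng's extragradient method for solving variational inequality problems and fixed point problems*, Optim. Lett. **15** (2021), 1457–1474.

[7] V. A. Uzor, T. O. Alakoya, and O. T. Mewomo, *Strong convergence of a self-adaptive inertial Tseng's extragradient method for pseudomonotone variational inequalities and fixed point problems*, Open Math. **20** (2022), DOI: 10.1515/math-2022-0030.

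[8] E. Neumann, *Computational problems in metric fixed point theory and their Weihrauch degrees*, Log. Methods Comput. Sci. **11** (2015), no. 4.

[9] U. Kohlenbach, *On quantitative versions of theorems due to F. E. Browder and R. Wittmann*, Adv. Math. **226** (2011), 2764–2795.

[10] D. Körnlein, *Quantitative strong convergence for the hybrid steepest descent method*, arXiv:1610.00517.

[11] U. Kohlenbach and P. Pinto, *Quantitative translations for viscosity approximation methods in hyperbolic spaces*, arXiv:2102.03981.

[12] J. Avigad and J. Rute, *Oscillation and the mean ergodic theorem for uniformly convex Banach spaces*, arXiv:1203.4124.

[13] A. Warren, *Fluctuation bounds for ergodic averages of amenable groups on uniformly convex Banach spaces*, arXiv:1901.08538.

[14] P. Hartman and G. Stampacchia, *On some non-linear elliptic differential-functional equations*, Acta Math. **115** (1966), 271–310.

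[15] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*, Kluwer, Dordrecht, 1988.

[16] M. Benaïm, J. Hofbauer, and S. Sorin, *Stochastic approximations and differential inclusions*, SIAM J. Control Optim. **44** (2005), 328–348.

[17] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc. **73** (1967), 957–961.
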